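# Rethinking the Consistency Proof for Deviation-Regret Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Elelimy, Szepesvari, White and Bowling (2025) state that an exploring agent can consistently estimate its deviation regret from one stream of experience, in any environment. Their proof applies the Azuma–Hoeffding inequality to an idealized estimator and then bounds the effect of truncation. We prove the same theorem by expanding the squared error of the actual estimator. Among its $T^2$ products, at most $4HT$ have nonzero mean, where $H$ is the evaluation horizon. The argument uses only iterated expectation and Markov's inequality. It also removes a gap, since the errors that the original proof treats as martingale differences can be correlated. The infinite-horizon theorem follows in a few lines.

## 1 Introduction

"By the Azuma–Hoeffding inequality ..." is a familiar way to finish an argument about adaptively collected data. Elelimy et al. (2025) take this route for their main theorem, the consistency of an importance sampling estimator of deviation regret. Theirs is the only proof of that theorem we know of. But the estimator averages over overlapping windows of time, and its errors need not form a martingale. How much of the machinery does the theorem need?

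It needs just one observation: *the error in a window is known once the window ends, and the error in any complete window that starts afterwards still has conditional mean zero.* The product of the two errors therefore has mean zero. The remaining pairs either overlap or involve a window cut short by the end of the data. Both kinds are rare, and a single count handles them together.

This orthogonality is classical for multi-step forecast errors (Hansen & Hodrick, 1980), and deducing a weak law from a second moment goes back to Chebyshev. We claim neither idea. Our contribution is to show that, applied directly to the truncated estimator, they replace the original analysis for both finite and infinite horizons.

We first recall the setting and state the results, and then consider possible objections. The appendix proves both consistency theorems. The supplementary materials add an exponential tail bound, which those proofs do not use.

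## 2 History Processes as the Setting

We use the formalism of Elelimy et al. (2025), which builds on Bowling et al. (2023). Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, and let $\mathcal H=\bigcup_{n\ge0}(\mathcal A\times\mathcal O)^n$ be the set of histories. Fix a reward function $R:\mathcal A\times\mathcal O\to\mathbb R$ and put $r^*=\max|R|$. Fix also a set $\Pi$ of policies. We write $\pi(a\mid h)$ for the probability that $\pi$ assigns to action $a$ in the agent's state at history $h$.

**Definition 1.** An *environment* is any map $e:\mathcal H\times\mathcal A\to\Delta(\mathcal O)$. A *learning rule* is any map $\sigma:\mathcal H\to\Delta(\Pi)$.

Starting from the empty history $h_0$, step $i$ of the interaction draws
$$
\pi_i\sim\sigma(\cdot\mid h_{i-1}),\qquad a_i\sim\pi_i(\cdot\mid h_{i-1}),\qquad o_i\sim e(\cdot\mid h_{i-1},a_i).
$$
The agent receives $R_i=R(a_i,o_i)$, and $h_i$ is $h_{i-1}$ followed by $(a_i,o_i)$.

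**Definition 2.** The agent *takes every action with probability at least $c>0$* if, almost surely, $\pi_i(a\mid h_{i-1})\ge c$ for all $i$ and $a$.

## 3 Deviation Regret as an Estimation Target

### 3.1 Regret Along the Agent's History

Deviation regret adapts the hindsight rationality of Morrill et al. (2021) to continual learning. A *deviation* is a measurable map $\phi:\Pi\to\Pi$. Under the deviation, each action is drawn from $\phi(\pi_i)$ in place of $\pi_i$. Let $\mathbb E^\phi_h$ and $\mathbb E_h$ denote expectations for the interaction continued from history $h$, with and without the deviation.

For a horizon $H\ge1$ and a discount $\gamma\in[0,1]$, the *deviation regret* is the random variable
$$
\rho_T=\frac1T\sum_{t=1}^Tv_t,\qquad
v_t=\mathbb E^\phi_{h_{t-1}}\Big[\sum_{i=t}^{t+H-1}\gamma^{i-t}R_i\Big]-\mathbb E_{h_{t-1}}\Big[\sum_{i=t}^{t+H-1}\gamma^{i-t}R_i\Big].
$$
For $\gamma<1$, we write $\rho_T^\infty$ for the same quantity with $H=\infty$.

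### 3.2 The Estimator and Its Guarantees

After $T$ steps, the estimator of Elelimy et al. (2025) computes a return and an importance weight for each window,
$$
G_t=\sum_{i=t}^{\min(T,\,t+H-1)}\gamma^{i-t}R_i,\qquad
W_t=\prod_{i=t}^{\min(T,\,t+H-1)}\frac{\phi(\pi_i)(a_i\mid h_{i-1})}{\pi_i(a_i\mid h_{i-1})},
$$
and reports
$$
\hat\rho_T=\frac1T\sum_{t=1}^T(W_t-1)G_t .
$$
This is the formula in their appendix. Their Algorithm 1 prints the final subtraction in the reverse order.

The first two results are their Theorems 1 and 2. In the second, we make explicit the exploration hypothesis that their proof uses.

**Theorem 1 (Finite horizon).** *Consider any environment, deviation, finite horizon $H$ and discount $\gamma\in[0,1]$, and any agent that takes every action with probability at least $c>0$. For all $\varepsilon>0$ and $T\ge1$,*
$$
\mathbb P\big(|\hat\rho_T-\rho_T|>\varepsilon\big)\le\frac{4HB^2}{\varepsilon^2T},\qquad\text{where } B=(c^{-H}+2)Hr^*. \tag{1}
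$$
*In particular, $\mathbb P(|\hat\rho_T-\rho_T|\le\varepsilon)\to1$ as $T\to\infty$.*

**Theorem 2 (Infinite horizon).** *Under the same exploration hypothesis, let $\gamma<1$ and compute $\hat\rho_T$ with horizon $H=\lceil\sqrt{\ln(T+1)}\,\rceil$. Then $\hat\rho_T-\rho_T^\infty\to0$ in probability.*

Letting the horizon grow with $T$ is the idea of Elelimy et al. (2025). Their schedule depends on $c$, $\gamma$ and $r^*$, whereas this one depends only on $T$.

Their appendix also asserts an exponential finite-sample bound. That bound is not part of either theorem, but we supply a replacement for it.

**Theorem 3 (Exponential tail).** *In the setting of Theorem 1, for all $T\ge1$ and $0<\varepsilon\le2Hr^*$,*
$$
\mathbb P\big(|\hat\rho_T-\rho_T|>\varepsilon\big)\le2\exp\Big(-\frac{c^H\varepsilon^2T}{16H^3(r^*)^2}\Big).
$$

The range of $\varepsilon$ covers the accuracies of interest, since $|\rho_T|\le2Hr^*$ always holds.

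## 4 Discussion

We consider four objections.

**The martingale proof is already short.** That proof checks that the error of window $t$ has mean zero given the first $t-1$ steps. A martingale difference in this filtration must also be determined by the first $t$ steps, while the error can depend on steps up to $t+H-1$.

Changing the filtration does not help. Take $H=2$, $\gamma=1$ and constant reward $1/2$. Let the agent choose uniformly from $\{0,1\}$, and let the deviation always choose $1$. The error of a complete window is $D_t=4\cdot\mathbf 1\{a_t=a_{t+1}=1\}-1$, so
$$
\mathbb E[D_1D_2]=16\cdot\tfrac18-1=1 .
$$
Bounded martingale differences would give $0$.

The natural repair splits the windows into $H$ non-overlapping families, applies Azuma–Hoeffding to each, and takes a union bound. It then needs the separate truncation estimate, which must be amended to include the importance weights and to allow $\gamma=1$. Our proof has none of these steps.

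**General results already cover overlapping windows.** Once conditional unbiasedness is established and the truncated windows are removed, consistency also follows from the mixingale weak law of Andrews (1988). That route moves the averaging argument into a more general theorem.

There is also close work in causal inference. Bojinov & Shephard (2019) estimate time-averaged lagged effects along the observed treatment path. Dempsey & Huch (2025) point out that classical martingale limit theorems do not directly apply to such lagged errors, and prove central limit theorems for them. Hu & Wager (2023) bound the mean squared error of importance weighting over overlapping windows of growing length. Their target is a stationary value, and they assume mixing. Here each $v_t$ is conditioned on the realized past, which is why no mixing is needed.

**A second moment gives up the exponential rate.** Theorem 3 recovers it from the same facts about windows. At accuracy $\varepsilon/2$, the Azuma–Hoeffding step of Elelimy et al. (2025) asserts the exponent
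$$
\frac{\varepsilon^2T}{8(c^{-H}+3)^2H^2(r^*)^2}.
$$
With two or more actions, $c^{-H}\ge2^H\ge2H$, so the exponent in Theorem 3 is at least as large. Our bound is summable in $T$, also for the horizon in Theorem 2. By the Borel–Cantelli lemma, both consistency statements therefore hold almost surely.

**Exploration might hold only on average over policies.** Definition 2 bounds the denominators of $W_t$, which is how the original proof uses the hypothesis. One could instead assume the bound only after averaging over $\pi_i\sim\sigma(\cdot\mid h_{i-1})$. If the weights are then formed from the averaged action probabilities, our proofs apply unchanged, with the policy draws omitted from each step.

With sampled-policy weights, the averaged hypothesis is insufficient. Let $\sigma$ toss a fair coin between two policies that each play a different fixed action, and let $\phi$ exchange them. With $H=1$ and constant reward $1$, we get $\rho_T=0$ and $\hat\rho_T=-1$.

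## 5 Conclusion and Future Work

The consistency of deviation-regret estimation follows from a change of measure and a count of pairs. The resulting bound is explicit in $H$, so the infinite horizon needs no further probabilistic analysis. These results concern one deviation at a time. Guarantees that hold uniformly over rich sets of deviations would be a useful next step.

## Appendix

Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ steps, $(\pi_i,a_i,o_i)_{i\le t}$.

**Proof of Theorem 1.** Fix $T$ and put $D_t=(W_t-1)G_t-v_t$, so that $\hat\rho_T-\rho_T=\frac1T\sum_{t=1}^TD_t$. Every return is at most $Hr^*$ in absolute value, and $0\le W_t\le c^{-H}$. Hence $|D_t|\le B$.

*Complete windows are unbiased.* Let $t\le T-H+1$. Given $\mathcal F_{t-1}$, steps $t,\dots,t+H-1$ have the law
$$
\prod_{i=t}^{t+H-1}\sigma(d\pi_i\mid h_{i-1})\;\pi_i(a_i\mid h_{i-1})\;e(o_i\mid h_{i-1},a_i).
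$$
Multiplying by $W_t$ replaces each middle factor by $\phi(\pi_i)(a_i\mid h_{i-1})$, which gives the law of these steps under the deviation. Thus $\mathbb E[W_tG_t\mid\mathcal F_{t-1}]$ and $\mathbb E[G_t\mid\mathcal F_{t-1}]$ are the two expectations defining $v_t$, and $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$.

*Most pairs contribute nothing.* Since $D_s$ is $\mathcal F_{s+H-1}$-measurable,
$$
\mathbb E[D_sD_t]=\mathbb E\big[D_s\,\mathbb E[D_t\mid\mathcal F_{t-1}]\big]=0\qquad\text{whenever } s+H\le t\le T-H+1 .
$$
For each $s$, this covers every $t\in\{s,\dots,T\}$ except the first $H$ and the last $H-1$. So at most $2HT$ pairs with $s\le t$ remain, and at most $4HT$ ordered pairs in all. Each contributes at most $B^2$. By Markov's inequality,
$$
\mathbb P\big(|\hat\rho_T-\rho_T|>\varepsilon\big)\le\frac1{\varepsilon^2T^2}\sum_{s,t=1}^T\mathbb E[D_sD_t]\le\frac{4HB^2}{\varepsilon^2T}.\qquad\blacksquare
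$$

**Proof of Theorem 2.** Let $\rho_T$ use the same horizon $H=\lceil\sqrt{\ln(T+1)}\,\rceil$ as $\hat\rho_T$. Since $H\to\infty$, summing the discounted tails gives
$$
|\rho_T^\infty-\rho_T|\le\frac{2r^*\gamma^H}{1-\gamma}\to0 .
$$
Since $H=o(\ln T)$, we have $HB^2\le T^{o(1)}$. So (1) shows that $\hat\rho_T-\rho_T\to0$ in probability, and the claim follows. $\blacksquare$

## Supplementary Materials

### The estimation error has an exponential tail

This argument combines Hoeffding's (1963) method of splitting a dependent sum with a conditional variance bound in the style of Bernstein and Freedman (1975). We keep the notation of the appendix.

**Proof of Theorem 3.** Put $K=c^{-H}$ and $g=Hr^*$. Then $0<\varepsilon\le2g$, and the claimed bound is $2\exp(-\varepsilon^2T/(16HKg^2))$. If there is only one action, every $D_t$ is zero. Otherwise $c\le1/2$, so $K\ge2$ and $B\le2Kg$.

*Reduction to complete windows.* If $T<2HB/\varepsilon$, then
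$$
\frac{\varepsilon^2T}{16HKg^2}<\frac{\varepsilon B}{8Kg^2}\le\frac12,
$$
and the claimed bound exceeds $1$. So assume $T\ge2HB/\varepsilon$. The truncated windows then contribute at most $HB\le\varepsilon T/2$ to $|\sum_tD_t|$. It suffices to bound $\mathbb P(|S|>\varepsilon T/2)$, where $S=\sum_{t=1}^{T-H+1}D_t$.

*One window.* For $t\le T-H+1$, the change of measure in the appendix gives $\mathbb E[W_t\mid\mathcal F_{t-1}]=1$. It also shows that $D_t$ is $(W_t-1)G_t$ minus its conditional mean. Since $W_t^2\le KW_t$,
$$
\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le g^2\,\mathbb E[(W_t-1)^2\mid\mathcal F_{t-1}]\le Kg^2 .
$$
Set $\eta=\varepsilon/(4Kg^2)$, so that $|\eta D_t|\le\eta B\le1$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ yields, for either sign,
$$
\mathbb E[\exp(\pm\eta D_t)\mid\mathcal F_{t-1}]\le1+\eta^2Kg^2\le\exp(\eta^2Kg^2). \tag{2}
$$

*Combining the windows.* Write $S=S_1+\dots+S_H$, where $S_j$ collects the terms with $t\equiv j\pmod H$. The windows in $S_j$ are disjoint, so there are at most $T/H$ of them, and each ends before the next begins. Applying (2) successively, from the last window to the first, gives
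$$
\mathbb E\exp(\pm\eta S_j)\le\exp(\eta^2Kg^2T/H).
$$
By convexity, $\exp(\pm\eta S/H)\le\frac1H\sum_j\exp(\pm\eta S_j)$, so $\mathbb E\exp(\pm\eta S/H)$ obeys the same bound. Markov's inequality now gives
$$
\mathbb P\Big(\pm S>\frac{\varepsilon T}2\Big)\le\exp\Big(\frac TH\Big(\eta^2Kg^2-\frac{\eta\varepsilon}2\Big)\Big)=\exp\Big(-\frac{\varepsilon^2T}{16HKg^2}\Big).
$$
Adding the bounds for the two signs proves the theorem. $\blacksquare$
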